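\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\wick}[1]{\mathopen{:}#1\mathclose{:}}
\newcommand{\loc}{\mathrm{loc}}

\begin{document}
\title{Scaling limits of sojourn functionals for non--separable spatiotemporal Gaussian random fields with monotone long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the long--time limits of local functionals of Hermite rank $m\geq 2$ of a spatiotemporal Gaussian random field, taken jointly over all fixed convex bodies of $\R^d$ and all rescaled time intervals. The field is homogeneous and isotropic in space, it has long memory in time, and its spatial spectrum decreases to zero with the time lag. The covariance need not be separable, regularly varying or non--negative. We prove that every limit is the sum of a separable Hermite field and an independent fractional Gaussian field, unless $d=1$, or $m=3$ and $d\in\{2,3\}$. In each of these cases we construct a limit of another kind. For $d\geq2$ and $m>2d/(d-1)$, a limit exists if and only if the normalized variances converge. For $d\geq 2$ we also give necessary and sufficient conditions for the convergence of the sojourn functional of the modulus of the field. Its limits are weighted sums of independent Rosenblatt processes and a fractional Brownian motion, all of the same index.
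\end{abstract}

\section{Introduction}

The volume of an excursion set is the simplest Minkowski functional of a random surface. It is a standard summary statistic in cosmology, imaging and the geosciences (see Adler and Taylor \cite{AT}; Ivanov and Leonenko \cite{IL}). When a fixed region is monitored for a long time, this volume is integrated in time, which gives a sojourn functional. Under long--range dependence (LRD), such functionals are analyzed through the reduction principle and the non--central limit theorems of Taqqu \cite{T1,T2} and Dobrushin and Major \cite{DM}.

Leonenko and Ruiz--Medina \cite{LRM} proved a reduction theorem for a spatiotemporal Gaussian field on a fixed convex body. They assume a non--negative covariance, but neither separability nor regular variation. Their theorem transfers the limit law from a Hermite polynomial to a general functional, provided that this law exists. Beyond Hermite rank one, they identified the law for rank two and a separable covariance that is regularly varying in time. They left the non--separable case for later work, in particular the case of a memory parameter that depends on the spatial frequency. Two questions therefore remain: when does the limit exist, and can space--time interaction produce limits that separable models do not?

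The available results concern fields with a prescribed asymptotic structure. Marinucci, Rossi and Vidotto \cite{MRV} obtained composite Rosenblatt laws on the sphere, when each multipole has its own memory exponent. D\"uker, Ruiz--Medina and Zoubouloglou \cite{DRZ} proved a non--central limit theorem in Hilbert spaces, when one orthonormal basis diagonalizes all the spectral density operators and the eigenvalues follow power laws. Ruiz--Medina \cite{RM} treated rank two under an assumption of asymptotic separability. For growing spatial windows, Leonenko, Maini, Nourdin and Pistolato \cite{LMNP1,LMNP2} studied separable covariances, and showed that regularly varying covariances of Gneiting type are asymptotically separable.

Here we prescribe no asymptotic form for the covariance, and we allow it to change sign. Apart from isotropy and long memory, we assume only that the autocovariance of each spatial Fourier mode decreases to zero (\textbf{Condition 2}). This excludes temporal cycles, which produce further limits already for time series (see Rosenblatt \cite{Ros}). It holds for every covariance of the Gneiting class \cite{Gn} that tends to zero in time. A \emph{scaling limit} will mean a limit in distribution, jointly over all convex bodies and all rescaled time intervals. For Hermite rank $m\geq2$, Theorems \ref{main} and \ref{exc} give the following answer.

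\begin{quote}
All scaling limits in this class are sums of a separable Hermite field and an independent Gaussian field if and only if $d\geq2$ and $(d,m)\notin\{(2,3),(3,3)\}$.
\end{quote}

Thus, outside the exceptional cases, separability of the limit is a consequence of its existence. Theorem \ref{crit} addresses existence. For $d\geq 2$ and $m>2d/(d-1)$, convergence of the normalized variances already implies convergence in distribution, although the limit is in general not Gaussian. For $d\geq2$ and $m=2$, which is the case of the sojourn functional of the modulus, a necessary and sufficient condition is obtained by adding one spectral requirement.

The proofs separate bounded spatial frequencies from those that escape to infinity as the time lag grows. That isotropy makes high frequencies contribute Gaussian fluctuations is the idea behind the spectral central limit theorem of Maini and Nourdin \cite{MN}. Uniform random walks were used to bound the variances of odd chaoses of random waves by Grotto, Maini and Todino \cite{GMT} (see also Gass \cite{Gass}). Our Lemmas \ref{iso} and \ref{split} are in the spirit of the radial compactness lemma of Strauss \cite{St} and of the Brezis--Lieb lemma \cite{BL}, respectively.

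The paper is organized as follows. Section \ref{GP} derives estimates for isotropic covariances from geometric probabilities. Section \ref{red} contains the reduction theorem. The classification of the limits, the existence criteria and the application to sojourn functionals are given in Section \ref{lim}. Section \ref{ex} treats frequency dependent memory and constructs the exceptional limits. Section \ref{disc} indicates what remains open.

\section{Geometric probability and isotropic covariances}
\label{GP}

Throughout, $\K,\K'$ are convex bodies in $\R^d$, $\B(R)$ is the centered ball of radius $R$, and $c$ is a positive constant that may change from line to line. Let $\Theta_1,\Theta_2,\dots$ be independent and uniform on the unit sphere, and put $\Omega_d(\|x\|)=\E e^{i\langle x,\Theta_1\rangle}$. Then $\Omega_1(r)=\cos r$, $\Omega_3(r)=\sin r/r$, and
\begin{equation}\label{bessel}
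|\Omega_d(r)|\leq \frac{c}{(1+r)^{(d-1)/2}},\qquad
\Omega_d(r)=\frac{c_d\cos(r-\pi(d-1)/4)+o(1)}{r^{(d-1)/2}},\quad r\to\infty .
\end{equation}
For a finite measure $F$ on $[0,\infty)$, let $k_F(x)=\int\Omega_d(\lambda\|x\|)F(d\lambda)$, and let $\mu$ be the rotation invariant spectral measure of $k_F$. Fix an integer $m\geq2$. For independent uniform points $P_1,P_2$ of $\K$, put
\[
V_\K(F)=|\K|^2\,\E\,k_F^m(P_1-P_2)=\int|\widehat{1_\K}|^2\,d\mu^{*m}.
\]
Thus $V_\K(F)$ is non--negative and increases with $F$. Moreover, for some $r_0\in(0,1)$ depending on $\K$,
\begin{equation}\label{low}
V_\K(F)\geq c\,\mu^{*m}(\B(r_0))
=c\int\mathbb{P}\Big(\Big\|\sum_{i=1}^m\lambda_i\Theta_i\Big\|\leq r_0\Big)F^{\otimes m}(d\lambda).
\end{equation}

\noindent\textbf{Definition}. The pair $(d,m)$ is \emph{regular} if $d\geq2$ and $(d,m)\neq(2,3),(3,3)$. It is \emph{supercritical} if $d\geq2$ and $m>2d/(d-1)$.

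\medskip

The regular pairs are the supercritical ones, the pairs $(d,2)$ with $d\geq2$, and $(2,4)$. For $m\geq3$, let $\|k\|_R$ be the norm of $k$ in $L^1(\B(R))$. For $m=2$, let it be the norm of the operator with kernel $k(x-y)$ on $L^2(\B(R))$. In both cases $\|k\|_R\leq c\|k\|_{L^m(\B(2R))}$.

\begin{lemma}\label{iso}
Let $(d,m)$ be regular, and fix $\K$ and $R\geq1$. There are a constant $c$ and a function $\varepsilon(\Lambda)\to0$, $\Lambda\to\infty$, such that the following holds for every $F$.
\begin{itemize}
\item[(a)] $\int_{\B(R)}|k_F|^m+F([0,R])^m\leq c\,V_\K(F)$.
\item[(b)] If $F$ is carried by $[\Lambda,\infty)$, $\Lambda\geq4$, then $\|k_F\|_R\leq\varepsilon(\Lambda)V_\K(F)^{1/m}$. In the supercritical case, also $|k_F(x)|\leq\varepsilon(\Lambda)\|x\|^{-(d-1)/2}V_\K(F)^{1/m}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $k=k_F$ and $V=V_\K(F)$. Integrate $k$ against a smooth function supported in $\B(1)$, whose Fourier transform is non--negative and positive on $\B(R)$. This gives $F([0,R])\leq c\|k\|_{L^m(\B(1))}$, so only the first term in (a) needs to be bounded.

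We use Wiener's majorant argument. Choose an integrable $\psi\geq1_{\B(R)}$ with $\widehat\psi$ supported in $\B(r_0)$, for instance the square of the Fourier transform of a narrow even bump. For even $q$,
\begin{equation}\label{wiener}
\int_{\B(R)}k^q\leq\int\widehat\psi\,d\mu^{*q}\leq c\,\mu^{*q}(\B(r_0)).
\end{equation}
With (\ref{low}), this proves (a) for even $m$.

\emph{Supercritical pairs.} Here $m\geq3$. Any $\lambda_1,\dots,\lambda_m\in[2^{-1/2},1]$ are the side lengths of a closed polygon that is not contained in a line. At the directions of its sides, the map $(\theta_i)\mapsto\sum\lambda_i\theta_i$ from the product of spheres to $\R^d$ is a submersion, because the spaces $\theta_i^\perp$ span $\R^d$. By compactness, uniformly in such $\lambda_i$,
\begin{equation}\label{walk}
\mathbb{P}\Big(\Big\|\sum\lambda_i\Theta_i\Big\|\leq\delta\Big)\geq c\,\delta^d,\qquad 0<\delta\leq1.
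\end{equation}
Let $I_0=[0,1]$, $I_j=(2^{j-1},2^j]$ and $s_j=2^{-jd/m}F(I_j)$. For $j\geq1$, $I_j$ is the union of two intervals whose endpoints have ratio $\sqrt2$. The interval $I_0$ is covered by $[0,r_0/m]$ and finitely many such intervals. In (\ref{low}), keep only the $m$--tuples from the heaviest piece of each $I_j$. After rescaling, (\ref{walk}) gives
\begin{equation}\label{besov}
\sum_{j\geq0}s_j^m\leq cV .
\end{equation}
Let $\vartheta=\min\{d/m,(d-1)/2-d/m\}>0$. By (\ref{bessel}), for $2^{-i-1}R<\|x\|\leq2^{-i}R$ and $i\geq0$,
\[
2^{-id/m}|k(x)|\leq c\sum_j2^{(j-i)d/m-(j-i)_+(d-1)/2}s_j\leq c\sum_j2^{-\vartheta|i-j|}s_j .
\]
Young's inequality for sequences and (\ref{besov}) give (a). In the situation of (b), they are replaced by the bound $|k(x)|\leq c\|x\|^{-(d-1)/2}\sum_{2^j\geq\Lambda}2^{-\vartheta j}s_j$ with $s_j\leq cV^{1/m}$, which proves both assertions.

\emph{Proof of (b) for $m=2$.} Multiply $k$ by a smooth cutoff equal to one on $\B(2R)$ and take Fourier transforms. This shows that $\|k\|_R\leq c\sup_D\mu(D)$, where $D$ runs over the balls of radius $r_0/2$. Since $d\geq2$, a ball $D$ with $\mu(D)>0$ has at least $c\Lambda$ disjoint rotated copies $D_i$. Hence $c\Lambda\mu(D)^2\leq\sum_i\mu(D_i)\mu(-D_i)\leq\mu^{*2}(\B(r_0))\leq cV$.

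\emph{Proof of (b) for $(d,m)=(2,4)$.} Put $J=\iint_{|\lambda-\lambda'|\leq1}\lambda^{-1}F(d\lambda)F(d\lambda')$. We have
\[
\mathbb{P}(\|\lambda\Theta_1+\lambda'\Theta_2\|\leq1)\leq c\lambda^{-1}1_{\{|\lambda-\lambda'|\leq1\}},
\]
so (\ref{wiener}) gives $\int_{\B(R)}k^2\leq cJ$. The density of $\lambda\Theta_1+\lambda'\Theta_2$ at $\xi$ is $1/(4\pi^2\Delta)$, where $\Delta\leq\lambda\|\xi\|/2$ is the area of the triangle with sides $\lambda,\lambda',\|\xi\|$, whenever this triangle exists. The density of $\mu^{*2}$ is therefore at least $cJ/\|\xi\|$ for $1<\|\xi\|<\Lambda$. It follows that $V\geq c\mu^{*4}(\B(r_0))\geq cJ^2\log\Lambda$. Thus $\|k\|_R\leq c(V/\log\Lambda)^{1/4}$.
\end{proof}

\section{Reduction theorems under monotone long memory}
\label{red}

\noindent\textbf{Condition 1}. $Z$ is a measurable, mean--square continuous, centered Gaussian random field on $\R^d\times\R$, with unit variance and
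\[
\E[Z(x,t)Z(y,s)]=C(\|x-y\|,|t-s|).
\]

\noindent\textbf{Condition 2}. Assume that
\begin{itemize}
\item[(i)] $C(\|x\|,\tau)=k_{F_\tau}(x)$ for finite measures with $F_\tau\geq F_{\tau'}\geq0$ whenever $\tau\leq\tau'$, and $C(0,\tau)\to0$ as $\tau\to\infty$;
\item[(ii)] $\int_0^\infty V(\tau)d\tau=\infty$, where $V(\tau)=V_{\B(1)}(F_\tau)$.
\end{itemize}

Let $\G=\sum_n\G_nH_n/n!$ be square integrable with respect to the standard normal law, where $H_n$ are the Hermite polynomials. We suppose that $\G$ has Hermite rank $m$, that is, $\G_1=\dots=\G_{m-1}=0\neq\G_m$. Let $\mathcal F$ be the linear span of the indicators of the sets $\K\times[0,t]$, and identify a set with its indicator. For $f\in\mathcal F$, put
\begin{align*}
A_T(f)&=\iint f(x,t/T)\,[\G(Z(x,t))-\G_0]\,dx\,dt,\\
\eta_T(f)&=\iint f(x,t/T)\,H_m(Z(x,t))\,dx\,dt .
\end{align*}
The variance of $\eta_T(\K\times[0,1])$ is
\[
\sigma_{\K}^2(T)=2\,m!\int_0^T(T-\tau)V_\K(F_\tau)\,d\tau .
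\]
We write $\sigma=\sigma_{\B(1)}$. Since $V$ is non--increasing,
\begin{equation}\label{sig}
m!\,T\int_0^TV\leq\sigma^2(T)\leq2\,m!\,T\int_0^TV .
\end{equation}
So \textbf{Condition 2}(ii) says exactly that $\sigma^2(T)/T\to\infty$.

\medskip

\noindent\textbf{Definition}. A family $X=(X(f))_{f\in\mathcal F}$, not identically zero, is a \emph{scaling limit} if $A_T/a_T\to X$ in finite--dimensional distributions as $T\to\infty$, for some $a_T>0$.

\subsection{Wick powers}

Besides the diagram formula, we use the following facts on Wiener chaos (see Janson \cite{Ja}, Chapters 5 and 6; Nourdin and Peccati \cite{NP}, Chapters 5 and 6).
\begin{itemize}
\item[(W1)] On a fixed chaos all $L^p$ norms, $p<\infty$, are equivalent. A non--zero element of the $q$th chaos, $q\geq2$, has a positive fourth cumulant. Its modulus has a finite exponential moment of some positive order if and only if $q=2$.
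\item[(W2)] Consider vectors of multiple integrals of fixed orders with convergent covariance matrices. Suppose that, for each component of order $q$ with kernel $h$, the contractions $h\otimes_rh$, $0<r<q$, tend to zero. Then the vectors have a Gaussian limit (Nualart and Peccati \cite{NuP}; Peccati and Tudor \cite{PT}).
\end{itemize}

For a stationary Gaussian field $U$ on $\R^{d+1}$ with continuous covariance and variance $v$, put $\wick{U^j}=v^{j/2}H_j(U/\sqrt v)$ and $\wick{U^j}(f)=\int f\,\wick{U^j}$. Let $\zeta_\delta$ be a smooth, radial, compactly supported approximate identity with $0\leq\widehat{\zeta_\delta}\leq1$. If $Y$ is a generalized stationary Gaussian field with covariance $k\in L^m_\loc$, then $\wick{(Y*\zeta_\delta)^m}(f)$ converges in mean square as $\delta\to0$. The limit $\wick{Y^m}(f)$ has variance $m!\iint f(p)f(q)k^m(p-q)\,dp\,dq$.

\medskip

\noindent\textbf{Definition}. Let $B\in L^m_\loc(\R^d)$ be radial and positive definite, and let $0\leq\alpha<1/m$. The \emph{separable Hermite field} $\HH_{\alpha,B}$ is $\wick{Y^m}$ for $k(x,\tau)=B(x)|\tau|^{-\alpha}$. We put $\HH_{\alpha,0}=0$ for every $\alpha$. A \emph{fractional Gaussian field of index $H$} is a centered Gaussian family $\N$, linear on $\mathcal F$, whose covariance has the form
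\[
\E[\N(\K\times[0,t])\,\N(\K'\times[0,s])]=Q(\K,\K')R_H(t,s),
\]
where $R_H(t,s)=\frac12(t^{2H}+s^{2H}-|t-s|^{2H})$.

\medskip

The Rosenblatt type limit of \cite{LRM} is the case $m=2$ with $B$ continuous.

\begin{lemma}\label{split}
Let $Z_n$ be stationary Gaussian fields on $\R^{d+1}$, with continuous covariances $k_n$ that are bounded in $L^m_\loc$. If $m\geq3$, assume that $k_n\to k$ in $L^1_\loc$. If $m=2$, assume that the operators with kernels $(k_n-k)(p-q)$ tend to zero in norm on $L^2(D)$ for every bounded $D$. Suppose that the variance of $\wick{Z_n^m}(f)$ converges for all $f$ in a subspace of $\mathcal F$. Then, on that subspace,
\[
\wick{Z_n^m}\longrightarrow\wick{Y^m}+\N
\]
in finite--dimensional distributions, where $Y$ has covariance $k$ and $\N$ is centered Gaussian and independent of $Y$.
\end{lemma}

\begin{proof}
In both cases $k_n\to k$ weakly in $L^m_\loc$, so $k_n*\zeta_\delta\to k*\zeta_\delta$ locally uniformly. If $\delta_n\to0$ slowly enough, then $u_n=k_n*\zeta_{\delta_n}\to k$ in $L^m_\loc$. Both $u_n$ and $w_n=k_n-u_n$ are covariances. We may thus write $Z_n=U_n+W_n$ with independent summands having these covariances, and
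\[
\wick{Z_n^m}=\sum_{j=0}^m\binom mj\wick{U_n^j}\;\wick{W_n^{m-j}} .
\]

\emph{The term $j=m$.} The mean square of $\wick{U_n^m}(f)-\wick{(U_n*\zeta_\delta)^m}(f)$ is
\[
m!\iint f(p)f(q)\,[u_n^m-2(u_n*\zeta_\delta)^m+(u_n*\zeta_\delta*\zeta_\delta)^m](p-q)\,dp\,dq .
\]
It tends to zero as $n\to\infty$ and then $\delta\to0$. For fixed $\delta$, the covariance of $U_n*\zeta_\delta$ converges locally uniformly to that of $Y*\zeta_\delta$, so the integrals are approximated by Riemann sums uniformly in $n$. Hence $\wick{U_n^m}\to\wick{Y^m}$ in law. The same argument applies to Wick monomials of vector fields.

\emph{The terms $0<j<m$.} Their variances are multiples of $\iint f(p)f(q)(u_n^jw_n^{m-j})(p-q)\,dp\,dq$. These tend to zero, because $u_n^j$ converges in $L^{m/j}_\loc$ and $w_n^{m-j}\to0$ weakly in $L^{m/(m-j)}_\loc$.

\emph{The term $j=0$.} By orthogonality its variance converges. With $w_{ij}=w_n(p_i-p_j)$, the squared norm of its $r$th contraction is
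\begin{equation}\label{contr}
\int w_{12}^r\,w_{34}^r\,w_{13}^{m-r}\,w_{24}^{m-r}\prod_{i=1}^4f(p_i)\,dp_i .
\end{equation}
For $m\geq3$, use $|w_{12}|^r|w_{13}|^{m-r}\leq|w_{12}|^m+|w_{13}|^m$. This bounds (\ref{contr}) by $c\|w_n^m\|_1\|w_n^r\|_1\|w_n^{m-r}\|_1$, with norms taken on a bounded set. The first factor is bounded, and the other two tend to zero by interpolation. For $m=2$, (\ref{contr}) is at most a constant times the squared product of the operator and Hilbert--Schmidt norms of the kernel $w_n(p-q)$, which also tends to zero. Now apply (W2).
\end{proof}

\subsection{Reduction theorem}

Put
\[
b_T=(T/\sigma(T))^{2/m},\qquad k_T(x,\tau)=b_T\,C(\|x\|,T|\tau|).
\]
Then $\eta_T/\sigma(T)=\wick{Z_T^m}$, where $Z_T(x,t)=b_T^{1/2}Z(x,Tt)$ has covariance $k_T$.

\begin{theorem}\label{reduction}
Let $(d,m)$ be regular, and assume \textbf{Conditions 1} and \textbf{2}.
\begin{itemize}
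\item[(a)] The functions $k_T$ are bounded in $L^m_\loc$. For each $\K$, the ratio $\sigma_\K/\sigma$ is bounded away from zero and infinity. For each $f\in\mathcal F$,
\[
\E[A_T(f)-(\G_m/m!)\,\eta_T(f)]^2=o(\sigma^2(T)).
\]
\item[(b)] Every sequence $T_n\to\infty$ has a subsequence along which $b_TF_{T\tau}$ converges vaguely to a measure $F^*_\tau$, for all but countably many $\tau>0$. Along it, $k_T\to k$ in the sense of Lemma \ref{split}, where $k(\cdot,\tau)$ has radial spectral measure $F^*_\tau$.
\item[(c)] In the supercritical case,
\[
|k_T(x,\tau)|\leq c\,(1+\|x\|^{-(d-1)/2})\max(1,|\tau|^{-1/m}).
\]
Moreover, at every $\tau$ for which the vague convergence in (b) holds, $k_T(\cdot,\tau)$ converges locally uniformly on $\R^d\setminus\{0\}$.
\end{itemize}
\end{theorem}

\begin{proof}
From (\ref{sig}) and the monotonicity of $V$, for $R\geq1$,
\begin{equation}\label{apriori}
b_T^mV(T\tau)\leq\max(1,1/\tau),\qquad\int_0^Rb_T^mV(T\tau)\,d\tau\leq R .
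\end{equation}
Lemma \ref{iso}(a) gives the $L^m_\loc$ bound. It also shows that $V_\K$ and $V_{\B(1)}$ are comparable. Since $|C(z,\tau)|\leq C(0,\tau)\leq1$, the chaoses of order above $m$ have total variance at most
\[
cT\int_0^{RT}\!\!\int_{\B(R)}|C(\|x\|,\tau)|^{m+1}dx\,d\tau\leq cT\int_0^{RT}C(0,\tau)V(\tau)\,d\tau ,
\]
with $R$ depending on $f$. By \textbf{Condition 2} and (\ref{sig}), this is $o(\sigma^2(T))$. This proves (a).

By Lemma \ref{iso}(a) and (\ref{apriori}), for each $\tau>0$ the measures $b_TF_{T\tau}$ are locally bounded, uniformly in $T$. Choose a subsequence along which they converge for every rational $\tau$. As in Helly's theorem, monotonicity extends the convergence to all but countably many $\tau$.

For such $\tau$, split $b_TF_{T\tau}$ by a continuous cutoff into parts carried by $[0,\Lambda+1]$ and by $[\Lambda,\infty)$. The transform of the first part converges locally uniformly. By Lemma \ref{iso}(b), that of the second has norm $\|\cdot\|_R$ at most $\varepsilon(\Lambda)\max(1,\tau^{-1/m})$. Hence $k_T(\cdot,\tau)$ converges in $\|\cdot\|_R$, and it is bounded in this norm by $c\max(1,\tau^{-1/m})$. By dominated convergence,
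\[
\int_{-R}^R\|k_T(\cdot,\tau)-k(\cdot,\tau)\|_R\,d\tau\to0 .
\]
This integral bounds the space--time norm required in Lemma \ref{split}, which proves (b). Part (c) follows from the same splitting and the pointwise estimate in Lemma \ref{iso}(b).
\end{proof}

\section{Scaling limits and sojourn functionals}
\label{lim}

The next condition involves second moments only.

\medskip

\noindent\textbf{Condition 3}. The function $\sigma$ is regularly varying, with some index $H$, and $\sigma_\K(T)/\sigma(T)$ converges as $T\to\infty$ for every convex body $\K$.

\medskip

By (\ref{sig}), necessarily $H\in[1/2,1]$. In this section we put $\alpha=(2-2H)/m$, so that $b_T$ is regularly varying with index $\alpha$.

\begin{theorem}\label{main}
Let $(d,m)$ be regular, and assume \textbf{Conditions 1} and \textbf{2}. If a scaling limit $X$ exists, then \textbf{Condition 3} holds, $a_T/\sigma(T)$ has a finite positive limit, and $X$ is in law a constant multiple of
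\begin{equation}\label{class}
\lim_{T\to\infty}\frac{\eta_T}{\sigma(T)}=\HH_{\alpha,B}+\N .
\end{equation}
Here $B\in L^m_\loc(\R^d)$ is radial and positive definite, $B=0$ if $H=1/2$, and $\N$ is an independent fractional Gaussian field of index $H$.
\end{theorem}

\begin{proof}
\emph{Step 1: normalization.} By Theorem \ref{reduction}(a), $A_T(f)/\sigma(T)$ is bounded in mean square. By (W1), for $f=\B(1)\times[0,1]$ it does not tend to zero in probability along any sequence. Since $X$ is finite and not zero, $a_T$ and $\sigma(T)$ are comparable for large $T$. Hence $\eta_T/a_T$ converges in law, and by (W1) all its moments converge. In particular $\sigma(T)/a_T$ converges, and we may take $X=\lim\eta_T/\sigma(T)$.

Convergence of the variances shows that $\sigma_\K(Tt)/\sigma(T)$ has a finite limit for every $\K$ and $t>0$. Using $t$ and $1/t$, we see that the limit of $\sigma(Tt)/\sigma(T)$ is positive. Thus \textbf{Condition 3} holds (see \cite{BGT}, Theorem 1.4.1). Moreover, for each $s>0$,
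\begin{equation}\label{ss}
\big(X(f(\cdot,\cdot/s))\big)_{f}\overset{d}{=}\big(s^HX(f)\big)_f .
\end{equation}

\emph{Step 2: covariances.} This step uses only \textbf{Conditions 1--3}. The radial signed measures
\[
\nu_T(dx)=2\,m!\Big(\int_0^1(1-\tau)k_T^m(x,\tau)\,d\tau\Big)dx
\]
have locally bounded variation, uniformly in $T$, and
\[
\sigma^2_\K(T)/\sigma^2(T)=\int|\K\cap(\K+x)|\,\nu_T(dx).
\]
For a box with sides $l_i$, the integrand is $\prod_i(l_i-|x_i|)_+$. Differentiation in the $l_i$ shows that these functions determine a measure that is invariant under the coordinate reflections. Hence $\nu_T$ converges vaguely to some $\nu$. By stationarity, evenness of the covariance in time and regular variation,
\begin{equation}\label{cov}
\frac{\E[\eta_T(\K\times[0,t])\,\eta_T(\K'\times[0,s])]}{\sigma^2(T)}\to R_H(t,s)\int|\K\cap(\K'+x)|\,\nu(dx).
\end{equation}
Fix a subsequence and a function $k$ as in Theorem \ref{reduction}(b). By Lemma \ref{split}, along it $\eta_T/\sigma(T)\to\wick{Y^m}+\N$. It remains to show that $k$ is separable.

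\emph{Step 3: the power $k^m$ is separable.} We claim that, for some function $\beta$,
\begin{equation}\label{hom}
k^m(x,\tau)=\beta(x)\,|\tau|^{-m\alpha}\quad\text{a.e.}
\end{equation}

Suppose first that $(d,m)$ is supercritical. Take disjoint bodies $\K,\K'$ and disjoint compact time intervals $I,I'$. By Theorem \ref{reduction}(c) and dominated convergence, the limit covariance for the sets $\K\times I$ and $\K'\times I'$ is the integral of $m!\,k^m(p-q)$ over their product. Comparison with (\ref{cov}) gives, for almost every $\tau$,
\begin{equation}\label{super}
m!\,k^m(x,\tau)\,dx=H(2H-1)\,|\tau|^{2H-2}\,\nu(dx)\quad\text{on }\R^d\setminus\{0\}.
\end{equation}
This proves (\ref{hom}), again using only \textbf{Conditions 1--3}.

In the remaining regular cases $m$ is even. Put $\rho=k^{m/2}\in L^2_\loc$, and suppose that $\rho\neq0$. The field $\N$ does not contribute to third moments, so by the diagram formula
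\begin{equation}\label{third}
\E\prod_{i=1}^3X(f_i)=c_m\int\rho(p_1-p_2)\rho(p_2-p_3)\rho(p_1-p_3)\prod_{i=1}^3f_i(p_i)\,dp_i ,
\end{equation}
with $c_m>0$. Let $\rho_s(x,\tau)=s^{1-H}\rho(x,s\tau)$. From (\ref{ss}),
\begin{equation}\label{triple}
\rho_s(p)\rho_s(q)\rho_s(p+q)=\rho(p)\rho(q)\rho(p+q)\quad\text{for a.e. }(p,q).
\end{equation}
The function $\rho$ is positive definite and not zero, so it does not vanish almost everywhere on any neighborhood of the origin. Choose $q_n\to0$ such that $\rho(q_n)\neq0$ and (\ref{triple}) holds at $q=q_n$ for almost every $p$. Translation is continuous in $L^2_\loc$, so $\rho\,\rho(\cdot+q)\to\rho^2$ in $L^1_\loc$ as $q\to0$, and likewise for $\rho_s$. Therefore $\rho_s(q_n)/\rho(q_n)$ has a limit $\theta$, and $\rho^2=\theta\rho_s^2$. The same observations show that the right side of (\ref{triple}) is not almost everywhere zero. Squaring (\ref{triple}) now gives $\theta^3=1$. Thus $\rho_s^2=\rho^2$ for every $s$, and (\ref{hom}) follows from Fubini's theorem.

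If $H=1/2$, then $m\alpha=1$, and the local integrability of $k^m$ forces $k=0$. If $m$ is odd, (\ref{hom}) gives $k=B(x)|\tau|^{-\alpha}$.

\emph{Step 4: the sign of $k$, for even $m$.} Let $\varphi$ be continuous, compactly supported and positive on $\B(R)$, with $\widehat\varphi\geq0$. Let $g_\tau$ be the Fourier transform of $\varphi\,k(\cdot,\tau)$. By \textbf{Condition 2}(i) and (\ref{hom}), there is a set $E\subset(0,\infty)$ of full measure on which
\[
0\leq g_{\tau'}\leq g_\tau\quad(\tau<\tau'),\qquad\|g_\tau\|_2=\text{const}\cdot\tau^{-\alpha}.
\]
Since $\varphi$ has compact support,
\[
\|g_\tau-g_{\tau'}\|_\infty^2\leq c\|g_\tau-g_{\tau'}\|_2^2\leq c\,(\|g_\tau\|_2^2-\|g_{\tau'}\|_2^2).
\]
Take partitions $\tau_0<\dots<\tau_n$ in $E$, with fixed endpoints and mesh $\delta\to0$. Then
\[
\sum_i\|g_{\tau_{i+1}}-g_{\tau_i}\|_2^2\leq\int\min(c\sqrt\delta,\,g_{\tau_0})\,g_{\tau_0}\longrightarrow0 .
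\]
Put $e_\tau=\tau^\alpha\varphi\,k(\cdot,\tau)$. By Plancherel's identity, $\sum_i\|e_{\tau_{i+1}}-e_{\tau_i}\|_2^2\to0$ as well. On the other hand, $e_\tau$ is real and $|e_\tau|$ does not depend on $\tau$. Hence, almost everywhere,
\[
|e_{\tau_n}-e_{\tau_0}|^2\leq\sum_i|e_{\tau_{i+1}}-e_{\tau_i}|^2 .
\]
It follows that $e_\tau$ is constant on $E$. As $R$ is arbitrary, $k=B(x)|\tau|^{-\alpha}$.

Finally, the covariance of $\N$ is the difference between (\ref{cov}) and the covariance of $\HH_{\alpha,B}$. Both have the temporal factor $R_H$, so $\N$ is a fractional Gaussian field of index $H$.
\end{proof}

\begin{theorem}\label{crit}
Let $(d,m)$ be regular, and assume \textbf{Conditions 1} and \textbf{2}.
\begin{itemize}
\item[(a)] A scaling limit exists if \textbf{Condition 3} holds and $b_TF_T$ converges vaguely. For $m=2$ these two requirements are also necessary.
\item[(b)] If $m>2d/(d-1)$, a scaling limit exists if and only if \textbf{Condition 3} holds. In that case, with $B$ and $\N$ as in (\ref{class}),
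\[
b_T\,C(\|x\|,T)\to B(x)\quad\text{for every }x\neq0 .
\]
If also $H>1/2$, then $\N$ is white in space: $Q(\K,\K')=\gamma|\K\cap\K'|$ for some $\gamma\geq0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) If $b_TF_T\to F^*$, then $b_TF_{T\tau}\to\tau^{-\alpha}F^*$ for every $\tau>0$. Thus $k$ does not depend on the subsequence in Step 2. Neither does the limit covariance, so $\eta_T/\sigma(T)$ converges. By Theorem \ref{reduction}(a), so does $A_T/\sigma(T)$.

Conversely, let $m=2$ and let a scaling limit exist. Along every subsequence as in Theorem \ref{reduction}(b), $k=B(x)|\tau|^{-\alpha}$. By monotonicity in $\tau$, the vague convergence then holds also at $\tau=1$, and the limit is the radial spectral measure of $B$. It suffices to show that $B$ is unique. By (\ref{third}), the law of the limit determines $B(x)B(y)B(x+y)$ almost everywhere. Any three numbers in an interval $(r,2r)$ are the sides of a non--degenerate triangle, and $d\geq2$. Regarding $B$ as a function of the radius, we see that $B\otimes B\otimes B$ is determined almost everywhere on $(r,2r)^3$. Since $B$ is real and $r$ is arbitrary, $B$ is determined.

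(b) Necessity is part of Theorem \ref{main}. Assume \textbf{Condition 3}. In the supercritical case Steps 2--4 did not use the existence of a limit, so every subsequential $k$ equals $B(x)|\tau|^{-\alpha}$. As above, the vague convergence holds at $\tau=1$. By Theorem \ref{reduction}(c), $B$ is continuous off the origin and $k_T(x,1)\to B(x)$ along the subsequence. By (\ref{super}), $|B|$ does not depend on the subsequence. Thus, for $x\neq0$, the bounded continuous function $T\mapsto k_T(x,1)$ has at most two limit points. By the intermediate value theorem it converges. Hence $B$ is unique and the limit exists. If $H>1/2$, equations (\ref{cov}) and (\ref{super}) give $Q(\K,\K')=\nu(\{0\})|\K\cap\K'|$.
\end{proof}

For $u>0$, consider now the sojourn functional of the modulus,
\[
M_T^{(2)}(u,\K)=\big|\{(x,t)\in\K\times[0,T]:\ |Z(x,t)|\geq u\}\big| .
\]
It corresponds to $\G(z)=1_{\{|z|\geq u\}}$. This function has Hermite rank two, since $\G_2=2u\phi(u)$, where $\phi$ is the standard normal density.

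\begin{corollary}\label{soj}
Let $d\geq2$, and assume \textbf{Conditions 1} and \textbf{2} with $m=2$. The centered sojourn functionals have a scaling limit if and only if \textbf{Condition 3} holds and $TF_T/\sigma(T)$ converges vaguely. In that case, for every $\K$,
\[
\frac{M_{Tt}^{(2)}(u,\K)-\E M_{Tt}^{(2)}(u,\K)}{u\phi(u)\,\sigma(T)}\longrightarrow\sum_{j\geq1}\lambda_j\mathcal R_j(t)+Q(\K,\K)^{1/2}\,\mathcal W_H(t)
\]
in finite--dimensional distributions. Here $\lambda_j$ are the eigenvalues of the kernel $B(x-y)$ on $L^2(\K)$, and $\mathcal W_H$ is a standard fractional Brownian motion. The $\mathcal R_j$ are Rosenblatt processes, that is, copies of $\wick{Y^2}([0,t])$ for the covariance $|\tau|^{2H-2\over 2}$ on the line. All these processes are independent, and the series is absent if $H=1/2$.
\end{corollary}

\begin{proof}
Apply Theorems \ref{main} and \ref{crit}(a). For a step function $g$, the cumulant of order $n\geq2$ of $\HH_{\alpha,B}(1_\K\otimes g)$ is a cyclic integral. It factors into $\sum_j\lambda_j^n$ times the corresponding cumulant of $\int g\,d\mathcal R_1$. By (W1), laws in the second chaos are determined by their cumulants.
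\end{proof}

\section{Examples}
\label{ex}

\subsection{Covariance structures with separable limits}

The Gneiting class consists of the covariances $\psi(\tau^2)^{-d/2}\varphi(z^2/\psi(\tau^2))$, where $\varphi$ is completely monotone and $\psi$ is a Bernstein function. For $\varphi(v)=e^{-\xi v}$, the spatial spectral density at lag $\tau$ is $(4\pi\xi)^{-d/2}\exp(-\psi(\tau^2)\|\omega\|^2/4\xi)$, which decreases in $\tau$. By Bernstein's theorem, \textbf{Condition 2}(i) holds throughout this class whenever $\psi$ is unbounded.

We next let the memory parameter depend on the spatial frequency, as proposed in \cite{LRM}. Let $F$ be a probability measure on $[0,\infty)$, let $a$ be a positive measurable function, and put
\begin{equation}\label{var}
C(z,\tau)=\int(1+\tau)^{-a(\lambda)}\,\Omega_d(\lambda z)\,F(d\lambda).
\end{equation}
Infima of $a$ are understood as $F$--essential infima.

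\begin{proposition}
Let $(d,m)$ be regular and $\alpha=\inf a\in(0,1/m)$. Then (\ref{var}) satisfies \textbf{Conditions 1} and \textbf{2}, and every $\sigma_\K$ is regularly varying with index $H=1-m\alpha/2$.
\begin{itemize}
\item[(a)] Suppose that, for some $\lambda_0\geq0$, $\inf_{|\lambda-\lambda_0|>\delta}a>\alpha$ for every $\delta>0$. Then the scaling limit exists, and it is a multiple of $\HH_{\alpha,B}$ with $B(x)=\Omega_d(\lambda_0\|x\|)$.
\item[(b)] Suppose that $\inf_{\lambda\leq R}a>\alpha$ for every $R$. Then, for every $\K$, the process $A_T(\K\times[0,t])/\sigma_\K(T)$ converges to $(\G_m/m!)\mathcal W_H(t)$ in finite--dimensional distributions.
\end{itemize}
\end{proposition}

\begin{proof}
By P\'olya's criterion (\ref{var}) is a covariance, and \textbf{Condition 2}(i) is clear. The function $V_\K(F_\tau)$ is the Laplace transform, at $\log(1+\tau)$, of a finite measure on $[m\alpha,\infty)$. It is therefore regularly varying, with index equal to minus the left endpoint of the support of that measure. Lemma \ref{iso}(a) gives $V_\K(F_\tau)\geq c_RF_\tau([0,R])^m$ for every $R$, so this endpoint is $m\alpha$. By Karamata's theorem,
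\[
\sigma_\K^2(T)\sim\frac{m!}{H(2H-1)}\,T^2\,V_\K(F_T).
\]

In case (a), $F_T/C(0,T)$ converges weakly to $\delta_{\lambda_0}$. Hence $V_\K(F_T)\sim C(0,T)^mV_\K(\delta_{\lambda_0})$, where the last factor is positive by Lemma \ref{iso}(a). So Theorem \ref{crit}(a) applies, and $b_TF_T$ tends to a positive multiple of $\delta_{\lambda_0}$. By the last display, the Hermite field accounts for the whole limit variance. Thus $\N=0$.

In case (b), $b_TF_{T\tau}\to0$ vaguely, so $k=0$. Apply Lemma \ref{split} to the span of the sets $\K\times[0,t]$, along subsequences on which $\sigma_\K/\sigma$ converges.
\end{proof}

For supercritical pairs and $1/2<H<1$, every limit allowed by Theorems \ref{main} and \ref{crit}(b) occurs.

\begin{proposition}
Let $(d,m)$ be supercritical and $0<\alpha<1/m$. Let $B\in L^m_\loc$ be radial and positive definite, and let $\gamma\geq0$, with $(B,\gamma)\neq(0,0)$. Let $\N$ be an independent fractional Gaussian field of index $1-m\alpha/2$ with $Q(\K,\K')=\gamma|\K\cap\K'|$. Then, for $\G=H_m$, the sum $\HH_{\alpha,B}+\N$ is the scaling limit for a field satisfying \textbf{Conditions 1} and \textbf{2}.
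\end{proposition}

\begin{proof}
Let $\zeta_\delta$ now act on $\R^d$. For $\kappa\geq0$, put
\begin{gather*}
B_s(x)=B*\zeta_{1/\log s}(x)+\kappa(\log s)^{d/m}e^{-\|x\|^2\log^2s},\\
C(\|x\|,\tau)=c_0\int_e^\infty e^{-\tau/s}B_s(x)\,s^{-\alpha-1}ds .
\end{gather*}
Since $B_s(0)=O((\log s)^{d/m})$, the constant $c_0$ can be chosen to give unit variance, and \textbf{Conditions 1} and \textbf{2}(i) hold. The $B_s$ are bounded in $L^m_\loc$, and $B_{Ts}-B_T\to0$ in $L^m_\loc$ for each $s>0$. By dominated convergence,
\[
\frac{T^\alpha C(\|x\|,T|\tau|)}{c_0\Gamma(\alpha)}-B_T(x)|\tau|^{-\alpha}\to0\quad\text{in }L^m_\loc(\R^{d+1}).
\]
Also $B_T\to B$ in $L^1_\loc$, and $B_T^m\,dx\to B^m\,dx+c\kappa^m\delta_0$ vaguely. Thus $\sigma^2(T)$ is of order $T^{2-m\alpha}$, which gives \textbf{Condition 2}(ii). Lemma \ref{split} yields the claim for a suitable $\kappa$.
\end{proof}

\subsection{Covariance structures with non--separable limits}

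One formula covers all the exceptional pairs. In it, the spatial mode of frequency $\lambda$ relaxes in time $e^\lambda$, and a spatially constant component is added.

\begin{theorem}\label{exc}
Let $d=1$ and $m\geq2$, or let $m=3$ and $d\in\{2,3\}$. For $0<\alpha<1/m$, put
\begin{equation}\label{exotic}
C(z,\tau)=c_0\int_e^\infty e^{-\tau/s}\Big[(\log s)^{-(d-1)/2}+\Omega_d(z\log s)\Big]s^{-\alpha-1}ds ,
\end{equation}
with $c_0$ chosen so that $C(0,0)=1$. Then \textbf{Conditions 1} and \textbf{2} hold, and a scaling limit exists for every $\G$ of Hermite rank $m$. This limit is not a multiple of the sum of a separable Hermite field of order $m$ and an independent Gaussian field.
\end{theorem}

\begin{proof}
\textbf{Conditions 1} and \textbf{2}(i) are clear. The spatially constant component alone gives $V(\tau)\geq c\tau^{-m\alpha}(\log\tau)^{-m(d-1)/2}$ for large $\tau$, so \textbf{Condition 2}(ii) holds. Put $L=\log T$, and take $a_T^2$ proportional to $T^{2-m\alpha}L^{-m(d-1)/2}$. Since $|C(z,\tau)|\leq c(1+\tau)^{-\alpha}$, the chaoses of order above $m$ are smaller than $a_T$ by a power of $T$. We may therefore study the $m$th Wick power of a field with covariance $c_0^{-1}L^{(d-1)/2}T^\alpha C(\|x\|,T|\tau|)$.

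Replace $s$ by $Ts$ in (\ref{exotic}). The range $s<T^{-1/2}$ defines an independent summand of this field. By Minkowski's inequality and $\alpha<1/m$, its covariance has local $L^m$ norm $O(T^{-\delta})$ for some $\delta>0$. The covariance of the rest has local $L^m$ norm $O(L^{(d-1)/2})$. So this summand can be discarded, and we are left with $U_T+W_T$, where $U_T$ and $W_T$ are independent with covariances
\begin{align*}
u_T(\tau)&=\int_{T^{-1/2}}^\infty e^{-|\tau|/s}\Big(\frac L{L+\log s}\Big)^{(d-1)/2}s^{-\alpha-1}ds,\\
w_T(x,\tau)&=\int_{T^{-1/2}}^\infty e^{-|\tau|/s}L^{(d-1)/2}\,\Omega_d\big(\|x\|(L+\log s)\big)\,s^{-\alpha-1}ds .
\end{align*}
Here $L+\log s\geq L/2$. Put
\[
h(z,\tau)=\int_0^\infty e^{-|\tau|/s}s^{iz-\alpha-1}ds=\Gamma(\alpha-iz)\,|\tau|^{iz-\alpha}.
\]
By (\ref{bessel}) and dominated convergence, for $x\neq0$ and $\tau\neq0$,
\begin{gather}
u_T\leq c|\tau|^{-\alpha},\qquad |w_T|\leq c\|x\|^{-(d-1)/2}|\tau|^{-\alpha},\qquad u_T\to\Gamma(\alpha)|\tau|^{-\alpha},\label{dom}\\
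w_T(x,\tau)=c_d\|x\|^{-(d-1)/2}\,\mathrm{Re}\big[e^{iL\|x\|-i\pi(d-1)/4}h(\|x\|,\tau)\big]+o(1).\label{osc}
\end{gather}

\emph{The cases $m=3$, $d\in\{2,3\}$.} By the Riemann--Lebesgue lemma, weakly in $L^1_\loc$,
\[
w_T\to0,\qquad w_T^2\to\overline w=\tfrac12c_d^2\,\|x\|^{1-d}\,\big|\Gamma(\alpha+i\|x\|)\big|^2\,|\tau|^{-2\alpha}.
\]
Let $S_1,S_2$ be the non--negative operators with kernels $w_T(p-q)$ and $w_T^2(p-q)$ on a bounded set. By (\ref{dom}), $\|S_2\|$ and the Hilbert--Schmidt norm of $S_1$ are bounded. Lemma \ref{iso}(b) for the pair $(d,2)$, integrated over $\tau$, gives $\|S_1\|\to0$. Hence the contraction of $\wick{W_T^2}(f)$ tends to zero.

The covariances of $\wick{W_T^3}$ converge. For $d=2$ they tend to zero, by (\ref{dom}), (\ref{osc}) and the Riemann--Lebesgue lemma, since $\|x\|^{-3/2}$ is locally integrable. For $d=3$, let $g(x)=|\K\cap(\K'+x)|$, and let $\overline g$ be its spherical mean, which is Lipschitz and compactly supported. For $\lambda_j=L+\log s_j$,
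\[
\int g(x)\prod_{j=1}^3L\,\Omega_3(\lambda_j\|x\|)\,dx=\frac{4\pi L^3}{\lambda_1\lambda_2\lambda_3}\int_0^\infty\overline g(z)\prod_{j=1}^3\sin(\lambda_jz)\,\frac{dz}z .
\]
The last integral is a combination of four Dirichlet integrals. So the expression is uniformly bounded, and it tends to $\pi^2g(0)$ for fixed $s_j$. Dominated convergence in the $s_j$ and in time proves the assertion.

Both contractions of $\wick{W_T^3}(f)$ have squared norm $\mathrm{tr}\,D^2$, where $D=S_1^{1/2}fS_2fS_1^{1/2}\geq0$. Now $6\,\mathrm{tr}\,D$ is the variance of $\wick{W_T^3}(f)$, and $\|D\|\leq c\|S_1\|\|S_2\|\to0$. By (W2), the pair $(\wick{W_T^2},\wick{W_T^3})$ converges to a pair $(\Xi,\N)$ of independent Gaussian fields, where $\Xi$ has covariance $2\overline w$.

Consider the expansion
\[
\wick{(U_T+W_T)^3}=\wick{U_T^3}+3\,\wick{U_T^2}\,W_T+3\,U_T\,\wick{W_T^2}+\wick{W_T^3}.
\]
The second term tends to zero in mean square, by (\ref{dom}) and the weak convergence $w_T\to0$. In the first and third terms, replace $U_T$ by its averages over consecutive time intervals of length $\delta$. We know that $u_T$ converges in $L^3_\loc(d\tau)$, and that $\int_{\B(R)}w_T^2\,dx$ is bounded in $L^{3/2}_\loc(d\tau)$. By H\"older's inequality, the resulting error tends to zero in mean square as $T\to\infty$ and then $\delta\to0$. For fixed $\delta$, we have a polynomial in finitely many jointly convergent variables. Thus the scaling limit exists and, up to a constant factor, equals
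\begin{equation}\label{mixed}
X(f)=\wick{Y^3}(f)+3\iint f(x,t)\,Y(t)\,\Xi(dx,dt)+\N(f).
\end{equation}
Here $Y$ is constant in space, has covariance $\Gamma(\alpha)|\tau|^{-\alpha}$, and is independent of $(\Xi,\N)$. The middle term is the mean--square limit of the sums just described, and it lies in the second chaos.

Take $f=(1_\K-1_{\K'})\otimes1_{[0,1]}$, where $\K'\neq\K$ is a translate of $\K$. Then $\wick{Y^3}(f)=0$. The spatial factor of $\overline w$ is positive definite, integrable and exponentially decaying. Its Fourier transform is thus non--negative and analytic, hence positive almost everywhere. So the middle term of (\ref{mixed}) is not zero. By (W1), $X(f)$ is not Gaussian and has a finite exponential moment. But, again by (W1), the sum of an element of the third chaos and an independent Gaussian variable is either Gaussian or has no finite exponential moment.

\emph{The case $d=1$.} Here $w_T=\mathrm{Re}[e^{iLx}h_T]$, where $h_T$ is the integral defining $h$, restricted to $s\geq T^{-1/2}$. Thus $W_T=\sqrt2\,\mathrm{Re}[e^{iLx}\Psi_T]$, where $\Psi_T$ is a circular complex Gaussian field with covariance $h_T$, and $h_T\to h$ in $L^m_\loc$. Expand $\wick{(U_T+W_T)^m}$ into multiples of
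\[
e^{i(j-l)Lx}\,\wick{U_T^{m-j-l}\,\Psi_T^j\,\overline\Psi{}_T^{\,l}} .
\]
The terms with $j\neq l$ tend to zero in mean square, by the Riemann--Lebesgue lemma. The others converge jointly in law, as in the first part of the proof of Lemma \ref{split}. So a scaling limit $X$ exists.

Put $x_{ij}=x_i-x_j$ and $\tau_{ij}=|t_i-t_j|$. By the diagram formula and the Riemann--Lebesgue lemma, the fourth joint cumulant of $X$ has density proportional to
\[
\mathcal D=\sum_{n}c_n\,\E\prod_{i<j}\Big(\Gamma(\alpha)\tau_{ij}^{-\alpha}+\mathrm{Re}\big[e^{i(\theta_i-\theta_j)}h(x_{ij},\tau_{ij})\big]\Big)^{n_{ij}} .
\]
The sum is over the connected $m$--regular multigraphs $n$ without loops on four vertices, $c_n>0$, and the angles $\theta_i$ are independent and uniform. The function $\mathcal D$ is not zero. It is homogeneous of degree $-2m\alpha$ in the times, since a dilation only shifts the $\theta_i$.

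Suppose that $X$ were a multiple of $\HH_{\alpha',B}$ plus an independent Gaussian field. Then $\mathcal D$ would be a multiple of $\sum_nc_n\prod_{i<j}(B(x_{ij})\tau_{ij}^{-\alpha'})^{n_{ij}}$, and homogeneity would force $\alpha'=\alpha$. Connectedness gives $n_{12}\leq m-1$. So, for almost every $(x_i)$ and all distinct $t_2,t_3,t_4$, the quantity $\tau_{12}^{(m-1)\alpha}\mathcal D$ would converge as $t_1\to t_2$.

Exactly two graphs have $n_{12}=m-1$. They are the four--cycles with edge multiplicities $m-1,1,m-1,1$. For each of them, averaging over the angles retains only the Fourier modes $0$ and $\pm1$ around the cycle, and these have positive coefficients. Consequently, as $t_1\to t_2$,
\[
\tau_{12}^{(m-1)\alpha}\mathcal D=p_0+\sum_{l=1}^2p_l\cos(x_{12}\log\tau_{12}+\psi_l)+o(1).
\]
Here $p_0,p_l,\psi_l$ do not depend on $t_1$, and $p_1,p_2>0$. For fixed $t_2,t_3,t_4$, the phases $\psi_l$ tend to zero as all the $x_{ij}$ tend to zero. Hence, for small $x_{ij}$ with $x_{12}\neq0$, the two oscillations do not cancel and there is no limit. This contradiction completes the proof.
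\end{proof}

\begin{remark}
The limit (\ref{mixed}) occurs for a sojourn functional. For $u=\sqrt{2\log2}$, the indicator of $(-\infty,-u]\cup[0,u]$ has $\G_1=\G_2=0$ and $\G_3=-u^2\phi(0)$, so its Hermite rank is three.
\end{remark}

\begin{remark}
Let $d\geq2$ and $m=2$, and drop the constant component in (\ref{exotic}). The argument above gives the Gaussian limit $\Xi$, which is not white in space. Thus the last assertion of Theorem \ref{crit}(b) does not extend to $m=2$.
\end{remark}

\section{Discussion}
\label{disc}

Under \textbf{Conditions 1} and \textbf{2}, long memory may be carried by spatial frequencies that stay bounded, or by frequencies that grow with the time lag. For regular pairs, the former give a separable Hermite field and the latter give an independent Gaussian field. The exceptions have two different causes. On the line, a frequency shell consists of two points, so a high frequency wave keeps a non--Gaussian squared envelope. For $m=3$ and $d\in\{2,3\}$, the square of the wave does become Gaussian, but its product with a low frequency mode can be as large as all the other terms. This produces the second chaos component in (\ref{mixed}).

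Several questions are not settled here. We have constructed the exceptional limits but have not classified them. For $(d,m)=(2,4)$, Theorem \ref{main} describes the form of every limit, but we do not know whether the spectral requirement in Theorem \ref{crit}(a) is necessary. Our necessity results assume convergence over all convex bodies, and it is open whether one body suffices. Finally, fields with temporal cycles, which \textbf{Condition 2}(i) excludes, require a larger family of limits.

\end{document}
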